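# RANKING-BASED VARIABLE SELECTION FROM SMALL SUBSAMPLES TO ALMOST THE FULL SAMPLE: SHARP CONDITIONS AND THE ORACLE THRESHOLD

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ranking-based variable selection (RBVS) is known to be consistent when the subsample size $m$ is polynomially smaller than the sample size $n$, the numbers of random splits and of important variables are bounded, and the other variables form large exchangeable groups. We relax each of these restrictions without changing the algorithm. For arbitrary rankings, we prove a finite-sample bound that gives the optimal error exponent and, up to a constant, the largest admissible number of splits. The recommended choice $m=\lfloor n/2\rfloor$ can fail in this generality, and we give a model-free condition under which it succeeds. For asymptotically linear scores of $p$ dependent covariates with $\log p=o(n)$, we find the first-order recovery threshold. When $1/\log p\ll1-m/n\ll1$, it equals that of an oracle which ranks on the full sample and knows the number of important variables. The scale $1/\log p$ cannot be improved.

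*Key words and phrases:* Exact recovery, Hoeffding decomposition, noise sensitivity, subsampling, variable screening.

## 1. Introduction

Let $\mathbf Z_1,\dots,\mathbf Z_n$ be a random sample from the law of $\mathbf Z=(Y,X_1,\dots,X_p)$, where $p$ may be much larger than $n$. A common way of looking for the set $\mathcal S$ of covariates that matter for $Y$ is to give each covariate a score $\hat\omega_j$ and to sort the scores. Marginal correlations (Fan and Lv (2008)) and penalized regression coefficients are typical choices. Even when the members of $\mathcal S$ come first, one must still decide where to cut the list, because $s=|\mathcal S|$ is unknown.

Hall and Miller (2009) base this decision on bootstrap intervals for the ranks, and stability selection (Meinshausen and Bühlmann (2010)) thresholds the selection frequencies of single variables. The RBVS algorithm of Baranowski, Chen and Fryzlewicz (2020), henceforth BCF, needs no threshold. It splits the data $B$ times into subsamples of size $m$, and cuts the list where the subsample rankings cease to agree.

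To our knowledge, Theorem 1 of BCF remains the best guarantee for RBVS. It bounds the error probability by $\exp(-Cn^\beta)$ for an unspecified $\beta>0$. It requires that $m\asymp n^{b_2}$ with $b_2<1$, that $s$ and $B$ be bounded, and that every unimportant score belong to a polynomially large exchangeable group. The ranking must therefore be correct already on a vanishing fraction of the data. The choice $m=\lfloor n/2\rfloor$, which BCF recommend and use, is not covered.

We improve this theorem in three steps.

1. For arbitrary rankings, Theorem 1 allows growing $s$ and $B$ and does not assume exchangeability. Under the assumptions of BCF, it gives the error bound $\exp\{-cn^{(1-b_2)/(1+\tau)}\log n\}$, where $\tau\in(0,1]$ is a parameter of the algorithm. Theorem 2 shows that this exponent and our range of $B$ are optimal up to constants.
2. Theorem 3 covers half-samples, and even $m/n\to1$. Its condition is that the best unimportant variable cannot be guessed from a small fixed fraction of the observations.
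3. Theorem 4 verifies this condition for asymptotically linear scores and finds the recovery threshold. For example, RBVS can recover covariates whose correlations with $Y$ are $(1+\kappa)\sqrt{2\log p/n}$, for any $\kappa>0$, among dependent irrelevant covariates. No method can improve the constant $2$ in general.

Section 2 states the results and compares them with earlier work. Section 3 applies them to correlation ranking. The proofs are in the Appendix.

### 1.1. Motivating examples

**Example 1** (Fan and Lv (2008)). Let $Y=5X_1+5X_2+5X_3+\varepsilon$, where the covariates are standard normal with a fixed common correlation in $[0,1)$, and $\varepsilon\sim\mathcal N(0,1)$ is independent of them. The scores are the absolute sample correlations with $Y$.

**Example 2** (a ranking driven by one observation). Fix $\mathcal S$ and $M$ indices outside it. Let $Y$ be uniform on $[0,1]$. One of the $M$ covariates, chosen uniformly and independently of $Y$, equals one, and all other covariates outside $\mathcal S$ equal zero. Call the chosen index the *label* of the observation. In a sample of size $\nu$, call the observation with the largest response the *leader*. Give score $1$ to the members of $\mathcal S$, score $e^{-\nu}$ to the label of the leader, and score $0$ to the rest.

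In both examples the scores are concentrated and well separated, and the unimportant ones form exchangeable groups. With the default parameters of BCF, we show that the success probability tends to one in Example 1 and to zero in Example 2. The difference is that in Example 2 a single observation determines the best unimportant variable, so overlapping subsamples often agree on it.

## 2. Consistency of RBVS

### 2.1. Notation

The law of $\mathbf Z$, the set $\mathcal S$ and all parameters except $\tau$ may depend on $n$. Scores are symmetric functions of the observations. Ties between scores are broken uniformly at random, independently for each subsample.

Write $\mathcal R_k(I)$ for the set of the $k$ highest ranked variables on $\{\mathbf Z_i\}_{i\in I}$, and put
$$\pi_{m,n}(\mathcal A)=\mathbb P\big(\mathcal R_{|\mathcal A|}(\{1,\dots,m\})=\mathcal A\big),\qquad \delta=1-\pi_{m,n}(\mathcal S).$$
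The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between appearances.

### 2.2. The RBVS algorithm

Let $r=\lfloor n/m\rfloor$ and $N=Br$. A *split* consists of $r$ disjoint $m$-element subsets of $\{1,\dots,n\}$, drawn uniformly. RBVS draws $B$ splits, independently of each other and of the data.

Let $\hat\pi(\mathcal A)$ be the fraction of the $N$ subsamples $I$ with $\mathcal R_{|\mathcal A|}(I)=\mathcal A$, and let $\hat{\mathcal A}_k$ maximize $\hat\pi$ over sets of size $k$. Put
$$a_k=\hat\pi(\hat{\mathcal A}_k)\in[1/N,1],\qquad T_k=\frac{a_{k+1}^\tau}{a_k},\qquad \hat s=\mathop{\rm argmin}_{0\le k<k_{\max}}T_k .$$
The output is $\hat{\mathcal S}=\hat{\mathcal A}_{\hat s}$. If there are several minimizers, we take the smallest. Since $\hat s<k_{\max}$, we assume throughout that $s<k_{\max}\le p$.

### 2.3. Theoretical results for arbitrary rankings

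**Theorem 1.** *Let $\theta\in(0,1]$ satisfy $\pi_{m,n}(\mathcal A)\le\theta$ for all $\mathcal A\supsetneq\mathcal S$ with $|\mathcal A|\le k_{\max}$. Put $t=\tau/(4\max\{s,N^{\tau/(1+\tau)}\})$. Then*
$$\mathbb P(\hat{\mathcal S}\ne\mathcal S)\le\Big(\frac{e\delta}{t}\Big)^{rt}+\frac{k_{\max}-s}{\theta}\Big(\frac{e\theta}{t}\Big)^{rt}.\tag{2.1}$$

To compare this with the earlier theorem, consider the following conditions.

**(E)** Every index outside $\mathcal S$ belongs to a set of at least $M\ge2$ indices outside $\mathcal S$ whose scores, computed from $m$ observations, are exchangeable.

**(P)** Both $s$ and $B$ are bounded, $m\asymp n^{b_2}$ with $0<b_2<1$, and (E) holds with $M\asymp n^{b_3}$ for some $b_3>1-b_2$. Moreover, $k_{\max}=o(M)$ and $\delta=o(1/M)$.

Assumptions (A1)–(A7) of BCF imply (P). Only the bound on $\delta$ is not explicit there. It follows by a union bound from their concentration and gap assumptions, which make $\delta$ exponentially small in a power of $n$.

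The relevant scale under (E) is
$$\ell=\frac{\log M}{r\log(1+M\log M/r)} .$$
It has order $1/r$ if $M\ge r^{1+c}$, and order $1/M$ if $r\ge M\log M$.

**Corollary 1.** (i) *Suppose that* (E) *holds, $k_{\max}<s+M$ and $\delta\le1/M$. If*
$$\max\{s,N^{\tau/(1+\tau)}\}\,\ell\le\tau/24,\tag{2.2}$$
*then $\mathbb P(\hat{\mathcal S}\ne\mathcal S)\le1/M$.*

(ii) *Under* (P)*, $\mathbb P(\hat{\mathcal S}\ne\mathcal S)\le\exp\{-cn^{(1-b_2)/(1+\tau)}\log n\}$ for all large $n$.*

When $M\ge r^{1+c}$, part (i) allows $s$ of order $r$ and $B$ of order $r^{1/\tau}$, and $r$ may diverge arbitrarily slowly. The proof in BCF gives a power $\beta<(1-b_2)/2$, so part (ii) is stronger for every $\tau$. Both parts have converses.

**Theorem 2.** *In Example 2, let $M,N\ge2$, $k_{\max}\ge s+2$ and $p\ge s+2M+2N^2$. Then* (E) *holds, $\delta=0$, and:*

(i) *if $N^{\tau/(1+\tau)}\ell\ge48$, then $\mathbb P(\hat{\mathcal S}\ne\mathcal S)$ is at least a positive absolute constant;*

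(ii) *in all cases, $\mathbb P(\hat{\mathcal S}\ne\mathcal S)\ge\frac12\exp\{-N^{1/(1+\tau)}\log M\}$;*

(iii) *if $n=2m$ and $B^\tau>2$, then $\mathbb P(\hat{\mathcal S}=\mathcal S)\le N^2/(p-s-1)$.*

For bounded $s$, part (i) shows that (2.2) is necessary, up to a constant, for a guarantee valid for all rankings. The scores in Example 2 lie within $e^{-m}$ of $\mathbf 1\{j\in\mathcal S\}$, so they also meet the concentration and gap assumptions of BCF. Hence, by part (ii), the exponent in Corollary 1(ii) is optimal under (A1)–(A7). Part (iii) includes the default values $B=50$ and $\tau=1/2$, so half-samples need an assumption of a different kind.

### 2.4. Theoretical results for large subsamples

**Definition 1.** The *runner-up* $J(I)$ is the variable ranked $s+1$ on $I$ if $\mathcal R_s(I)=\mathcal S$. Otherwise, $J(I)=0$. Let $D$ contain each element of $\{1,\dots,m\}$ with probability $\rho$, independently of everything else. The *predictability* of the runner-up is
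$$\varphi_\rho=\mathbb E\max_{j\in\{1,\dots,p\}\setminus\mathcal S}\mathbb P\big(J(\{1,\dots,m\})=j\mid D,\{\mathbf Z_i\}_{i\in D}\big).$$

Thus $\varphi_\rho$ is the best chance of naming the runner-up after seeing about a fraction $\rho$ of the subsample.

**Theorem 3.** *Let $s<N$, $m<n$ and $\rho\in(0,1)$. Then, for every $\tau\in(0,1]$ and every $k_{\max}>s$,*
$$\mathbb P(\hat{\mathcal S}\ne\mathcal S)\le N\delta+\binom N2\varphi_\rho^{\,\alpha},\qquad \alpha=\min\Big\{1,\frac{\log(n/m)}{\log(1/\rho)}\Big\}.$$

The fraction $\rho$ need not match the overlap of the subsamples. For fixed $N>s$ and $m/n$ bounded away from one, RBVS is consistent as soon as $\delta\to0$ and $\varphi_\rho\to0$ for one fixed $\rho$, however small. Example 2 violates this condition: the leader is revealed with probability $\rho$, so $\varphi_\rho\ge\rho$.

There are two simple ways of bounding $\varphi_\rho$. First, suppose that all scores outside $\mathcal S$ vanish with probability at least $1-\eta$, as for a selection-consistent penalized estimator. Random tie-breaking then gives $\varphi_\rho\le\eta+1/(p-s)$.

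Second, assume (E), replace the observations in $D$ by independent copies, and rank again. Let $\eta$ be the probability that the original runner-up is nonzero and is no longer among the first $q$ variables outside $\mathcal S$. The new ranking is independent of any guess based on the revealed data, and places that guess among these $q$ variables with probability at most $q/M$. Hence $\varphi_\rho\le\eta+q/M$.

### 2.5. Recovery threshold for a class of variable rankings

Put $\lambda=\sqrt{\log p/n}$. We use the following assumptions.

**(B1)** $p\to\infty$, $\log p=o(n)$ and $\lfloor n/2\rfloor\le m<n$.

**(B2)** There are numbers $\mu_j$ and functions $\psi_j$ with $\mathbb E\psi_j(\mathbf Z)=0$ and $\mathbb E\exp(|\psi_j(\mathbf Z)|/K)\le2$, for a constant $K$, such that the following holds. For some $\xi_n\to0$ and $\nu\in\{m,n\}$, with probability at least $1-1/p$,
$$\max_{j\le p}\Big|\hat\omega_j(\mathbf Z_1,\dots,\mathbf Z_\nu)-|\mu_j+\bar\psi_{j,\nu}|\Big|\le\xi_n\lambda,\qquad \bar\psi_{j,\nu}=\frac1\nu\sum_{i=1}^\nu\psi_j(\mathbf Z_i).$$

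**(B3)** Let $G$ be a centered Gaussian vector with the covariance matrix of $(\psi_j(\mathbf Z))_{j\le p}$, and put
$$\Gamma_\nu=\mathbb E\max_{j\notin\mathcal S}|\mu_j+G_j/\sqrt\nu|,\qquad\mu^*=\max_{j\notin\mathcal S}|\mu_j|.$$
Then $\Gamma_n\ge\mu^*+c_0\lambda$ for a constant $c_0>0$.

Assumption (B2) is a linear expansion, and places no restriction on the dependence between coordinates. Assumption (B3) replaces exchangeability. It says that sampling noise lifts the largest unimportant score above its population value by an amount of order $\lambda$.

In particular, (B3) holds if there are $p^c$ unimportant indices with $|\mu_j|\ge\mu^*-o(\lambda)$ whose functions $\psi_j$ are at pairwise $L^2$ distance at least $c$. To see this, keep at least half of these indices, with $\mu_j$ of a common sign, and apply Sudakov's inequality. It states that $d$ centered jointly Gaussian variables at pairwise $L^2$ distance at least $\epsilon$ have expected maximum at least $c\epsilon\sqrt{\log d}$ (Boucheron, Lugosi and Massart (2013, Chap. 13)).

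Write $\mu_{\min}=\min_{j\in\mathcal S}|\mu_j|$, with $\mu_{\min}=\infty$ if $\mathcal S$ is empty.

**Theorem 4.** *Suppose that* (B1)–(B3) *hold, and fix $\kappa>0$. There is $c>0$ such that, for all large $n$:*

(i) *if $\mu_{\min}\ge\Gamma_m+\kappa\lambda$ and $s<N$, then $\mathbb P(\hat{\mathcal S}\ne\mathcal S)\le2N^2p^{-c(1-m/n)}$;*

(ii) *if $\mu_{\min}\le\Gamma_m-\kappa\lambda$, then $\mathbb P(\hat{\mathcal S}=\mathcal S)\le Np^{-c}$;*

(iii) *if $\mu_{\min}\le\Gamma_n-\kappa\lambda$, then $\pi_{n,n}(\mathcal S)\le p^{-c}$.*

Parts (i) and (ii) locate the threshold of RBVS at $\Gamma_m$. With half-samples, they allow $s$ and $B$ to grow like a small power of $p$. Part (iii) concerns the oracle that knows $s$ and returns the first $s$ variables of the full-sample ranking. Larger subsamples close the gap between the two.

**Corollary 2.** *Suppose that* (B1)–(B3) *hold, $s<N$, $m/n\to1$ and $(1-m/n)\log p/\log(2N)\to\infty$. If $\mu_{\min}\ge\Gamma_n+\kappa\lambda$ for a fixed $\kappa>0$, then $\mathbb P(\hat{\mathcal S}=\mathcal S)\to1$.*

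Suitable $N$ and $m$ exist whenever $s\le p^{o(1)}$. For fixed $N$, the subsamples must omit more than order $n/\log p$ observations, and this cannot be weakened.

**Proposition 1.** *Let $Y$ be a symmetric random sign and $X_j=\mathbf 1\{j=1\}Y+\varepsilon_j$, where the $\varepsilon_j$ are standard normal and independent of each other and of $Y$. Let $\mathcal S=\{1\}$, and let $\hat\omega_j$ be the absolute sample mean of $X_jY$. Under* (B1)*, assumptions* (B2) *and* (B3) *hold with $\mu_{\min}=1$. If $B$ is fixed and $(1-m/n)\log p$ is bounded, then $\limsup_n\mathbb P(\hat{\mathcal S}=\mathcal S)<1$.*

### 2.6. Relations to selected existing results

#### 2.6.1. Subsampling bounds

The proof of Theorem 1 follows BCF in comparing $T_s$ with the other ratios. It gains by comparing consecutive frequencies $a_k$, which replaces a binomial coefficient in $s$ by $s$ itself. It also uses the convexity argument of Hoeffding (1963, Sec. 5), which avoids a union bound over the splits.

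Meinshausen and Bühlmann (2010) and Shah and Samworth (2013) bound expected numbers of errors for selection by marginal frequencies. Sun and Melikechi (2026) prove a concentration bound for such frequencies, and show that a guarantee of reproducibility valid for all base selectors requires $m/n\to0$. Theorem 2(iii) is a related obstruction for RBVS, and Theorem 3 identifies rankings that escape it.

#### 2.6.2. Noise sensitivity

The principle behind Theorem 3, that sensitivity to one level of resampling implies sensitivity to every level, comes from Benjamini, Kalai and Schramm (1999). Chatterjee (2014) uses similar interpolation to study the instability of maximizers. We apply the principle to the runner-up through the decomposition of Hoeffding (1948).

#### 2.6.3. Thresholds for spurious scores

Thresholds of the form $\sqrt{2\log p}$ are classical; see Genovese et al. (2012) and Butucea et al. (2018). Fan, Shao and Zhou (2018) estimate the law of the maximal spurious correlation by a multiplier bootstrap, for $\log p=o(n^{1/7})$. Corollary 2 shows that RBVS reaches the corresponding first-order threshold from ranks alone, with unknown and possibly nonzero unimportant scores, for $\log p=o(n)$.

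Lemma 4 is a multiplicative version of the Lindeberg argument with a smoothed maximum (Chatterjee (2005); Chernozhukov, Chetverikov and Kato (2013)). It only locates the maximum. For recent approximations to its distribution, see Chernozhukov et al. (2026).

## 3. Application to Correlation Ranking

### 3.1. Models

Assume (B1). Let $Y$ and the $X_j$ be centered and uniformly sub-Gaussian, with unit variances, and let $\hat\omega_j$ be the absolute sample correlation. The sample correlation is a smooth function of the sample means of $X_j$, $Y$, $X_j^2$, $Y^2$ and $X_jY$. By (A.4) below, all these means are within $C\lambda$ of their expectations with probability at least $1-1/p$. Taylor's theorem gives (B2), with $\xi_n=O(\lambda)$ and
$$\mu_j=\mathrm{Cor}(X_j,Y),\qquad\psi_j=X_jY-\mu_j(X_j^2+Y^2)/2 .$$

**Model (A): Example 1.** The unimportant $\mu_j$ share a value $\mu\ge0$, and $\mu_{\min}-\mu$ is a positive constant. For distinct $j,k\notin\mathcal S$, the $L^2$ norm of
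$$\psi_j-\psi_k=(X_j-X_k)\{Y-\mu(X_j+X_k)/2\}$$
is a positive constant, so (B3) holds. As $\Gamma_m=\mu+O(\lambda)$, Theorem 4 proves consistency with the defaults $m=\lfloor n/2\rfloor$, $B=50$, $\tau=1/2$ and $k_{\max}=\min\{n,p\}$.

**Model (B): dependent irrelevant covariates.** Let $(X_j)_{j\notin\mathcal S}$ be independent of $Y$, and suppose that $p^c$ of these covariates have pairwise correlations at most $1-c$. This includes autoregressive designs, which are not exchangeable. Then (B3) holds. Each $G_j$ with $j\notin\mathcal S$ has unit variance, so $\Gamma_\nu\le\sqrt{2\log(2p)/\nu}$. With the parameters of Corollary 2, RBVS is therefore consistent if
$$\mu_{\min}\ge(1+\kappa)\sqrt{2\log p/n}.\tag{3.1}$$

The constant in (3.1) is optimal over all methods, by a standard argument. Take independent standard normal $X_1,\dots,X_p,\varepsilon$, and let $Y=\mu X_j+\sqrt{1-\mu^2}\,\varepsilon$ for a uniformly chosen $j$. The Kullback–Leibler divergence from the sample law with $\mu=0$ is $-(n/2)\log(1-\mu^2)$. For $\mu=(1-\kappa)\sqrt{2\log p/n}$ and $\kappa\in(0,1)$, Fano's inequality bounds the probability of identifying $j$ by $(1-\kappa)^2+o(1)$.

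### 3.2. Choice of parameters

In Model (B), $\Gamma_m=\sqrt{n/m}\,\Gamma_n$. Half-samples thus cost a factor $\sqrt2$ in signal strength, whereas $m\asymp n^{b_2}$ makes $\Gamma_m/\Gamma_n$ a power of $n$. For fixed $B>s$, the choice $m=\lfloor n(1-1/\sqrt{\log p})\rfloor$ removes the loss to first order. The values of $\tau$ and $k_{\max}>s$ play no role in Theorems 3 and 4.

These conclusions are asymptotic, and we have not studied the best $m$ for moderate $p$. We do not claim that the restrictions on $s$ are optimal, and we do not treat the iterative version of RBVS.

## A. Proofs

### A.1. Auxiliary lemmas and proofs of Theorems 1 and 2

#### A.1.1. Auxiliary lemmas

**Lemma 1.** *Suppose that the ranking on a subsample has a given property with probability $\pi\le\theta$, where $\theta>0$. Let $\hat\pi$ be the fraction of the $N$ subsamples with this property. For $t\ge e\theta$,*
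$$\mathbb P(\hat\pi>t)\le(\pi/\theta)(e\theta/t)^{rt}.$$

*Proof.* The variable $r\hat\pi$ is an average of $B$ variables, each with law $\mathrm{Bin}(r,\pi)$. Put $z=\log(t/\theta)\ge1$. Using convexity of the exponential twice,
$$\mathbb Ee^{zr\hat\pi}\le\{1+\pi(e^z-1)\}^r\le e^{rt\pi/\theta}\le1+\frac\pi\theta(e^{rt}-1).$$
Markov's inequality for $e^{zr\hat\pi}-1$ gives
$$\mathbb P(\hat\pi>t)\le\frac\pi\theta\cdot\frac{e^{rt}-1}{e^{zrt}-1}\le\frac\pi\theta\,e^{(1-z)rt}.\qquad\square$$

**Lemma 2.** *If $\hat\pi(\mathcal S)\ge1-u$, then $a_{k+1}\ge(a_k-u)/s$ for $0\le k<s$.*

*Proof.* A fraction at least $a_k-u$ of the subsamples have both $\mathcal R_k=\hat{\mathcal A}_k$ and $\mathcal R_s=\mathcal S$. On these, $\mathcal R_{k+1}$ takes at most $s$ values. $\square$

**Lemma 3.** (i) *If $t\ge y\ell$ and $y\ge e$, then $Mt\ge e$ and $\{e/(Mt)\}^{rt}\le M^{-y/2}$.*

(ii) *If $r$ balls are placed independently and uniformly in $M$ cells, the largest cell count has mean at least $r\ell/8$.*

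*Proof.* Put $v=M\log M/r$, so that $M\ell=v/\log(1+v)$ and $(1+v)^{r\ell}=M$. The inequalities $v/(1+v)\le\log(1+v)\le v/\sqrt{1+v}$ give
$$\sqrt{1+v}\le M\ell\le1+v.$$
Also, $\ell\le1$, because $(1+v)^r\ge1+M\log M\ge M$.

For (i), we have $Mt/e\ge\sqrt{1+v}$, so $\{e/(Mt)\}^{rt}\le(1+v)^{-ry\ell/2}=M^{-y/2}$.

For (ii), the largest count is at least $\max\{1,r/M\}$. This is at least $r\ell/2$ if $r\ell<2$ or $v<1$. Otherwise, let $k=\lfloor r\ell/2\rfloor\ge r\ell/4$, and form $k$ disjoint groups of $\lfloor r/k\rfloor\ge r/(2k)$ balls. A given cell receives a ball from every group with probability at least
$$\big(1-e^{-r/(2kM)}\big)^k\ge(1+2kM/r)^{-k}\ge(2+v)^{-k}\ge(1+v)^{-2k}\ge1/M.$$
Multinomial counts $n_1,\dots,n_M$ satisfy $\mathbb P(\max_jn_j<k)\le\prod_j\mathbb P(n_j<k)$ (Mallows (1968)). The mean of the largest count is therefore at least $(1-e^{-1})k\ge r\ell/8$. $\square$

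#### A.1.2. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* We may assume that $t\ge e\max\{\delta,\theta\}$, since otherwise (2.1) is trivial. Let $\mathcal E$ be the event that $\hat\pi(\mathcal S)\ge1-t$ and $\hat\pi(\mathcal A)\le t$ for all $\mathcal A\supsetneq\mathcal S$ with $|\mathcal A|\le k_{\max}$.

By Lemma 1, the first requirement fails with probability at most $(e\delta/t)^{rt}$; this is immediate if $\delta=0$. For the second, apply Lemma 1 to each $\mathcal A$, and use $\sum_{|\mathcal A|=k}\pi_{m,n}(\mathcal A)=1$ for each $k$. Thus $\mathbb P(\mathcal E^c)$ is at most the right side of (2.1).

Now suppose that $\mathcal E$ holds. As $t\le1/4$, we have $\hat{\mathcal A}_s=\mathcal S$. A set of size $k>s$ that does not contain $\mathcal S$ can be on top only when $\mathcal R_s\ne\mathcal S$. Hence $a_k\le t$ for $s<k\le k_{\max}$, and
$$T_s\le t^\tau/(1-t).$$
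For $k\ne s$, there are two cases.

- Suppose that $a_k\le2t$. Since $t^{1+\tau}N^\tau\le1/4$, we have $T_k\ge N^{-\tau}/(2t)\ge2t^\tau>T_s$.
- Suppose that $a_k>2t$. Then $k<s$, and Lemma 2 gives $a_{k+1}\ge a_k/(2s)$. Since $t\le1/(4s)$, we obtain $T_k\ge(2s)^{-\tau}a_k^{\tau-1}\ge(2t)^\tau$. This exceeds $T_s$, because $2^{-\tau}\le1-\tau/2<1-t$.

Therefore $\hat s=s$ on $\mathcal E$. $\square$

*Proof of Corollary 1.* Let $\mathcal A\supsetneq\mathcal S$ with $|\mathcal A|<s+M$. Take a set $\mathcal M$ from (E) that meets $\mathcal A$, and put $k=|\mathcal A\cap\mathcal M|$. Then $1\le k<|\mathcal M|$. The ranking within $\mathcal M$ is uniform, so $\pi_{m,n}(\mathcal A)\le\binom{|\mathcal M|}{k}^{-1}\le1/M$. Theorem 1 with $\theta=1/M$ yields
$$\mathbb P(\hat{\mathcal S}\ne\mathcal S)\le M^2\{e/(Mt)\}^{rt}.\tag{A.1}$$

Condition (2.2) says that $t\ge6\ell$, so (i) follows from Lemma 3(i). Under (P), bound (A.1) applies for large $n$, and $t\asymp r^{-\tau/(1+\tau)}$. Thus $rt\asymp n^{(1-b_2)/(1+\tau)}$, $Mt\ge n^c$ and $\log M=O(\log n)$. This proves (ii). $\square$

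#### A.1.3. Proof of Theorem 2

Clearly $\delta=0$. The $M$ possible labels form one exchangeable set, and the other $p-s-M\ge M$ unimportant indices form another.

Condition on the data and the splits. The variable ranked $s+2$ is uniform over $p-s-1$ candidates, independently for each subsample. Two subsamples therefore share $\mathcal R_{s+2}$ with probability at most $2/(p-s-1)$. Hence $a_{s+2}=1/N$ with conditional probability at least $1-q$, where $q=N^2/(p-s-1)\le1/2$. In that case $T_{s+1}=N^{-\tau}/a_{s+1}$, while $T_s=a_{s+1}^\tau$. It follows that
$$\mathbb P(\hat{\mathcal S}\ne\mathcal S)\ge(1-q)\,\mathbb P\big(a_{s+1}>N^{-\tau/(1+\tau)}\big).\tag{A.2}$$

(i) Let $H$ index the $r$ largest responses, and let $w_i$ be the fraction of subsamples led by observation $i$. A subsample is led by a member of $H$ exactly when it meets $H$. As $rm\ge n/2$,
$$\mathbb E\sum_{i\in H}w_i\ge1-(1-r/n)^m\ge1-e^{-1/2}>1/3.$$
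The labels $L_i$ are independent of $H$ and the weights, and
$$a_{s+1}\ge\max_j\sum_{i\in H}w_i\mathbf 1\{L_i=j\}.$$
The expectation of this maximum over the labels is a symmetric convex function of $(w_i)_{i\in H}$. It does not increase when every weight is replaced by their average. Lemma 3(ii) now gives $\mathbb Ea_{s+1}\ge\ell/24$.

On the other hand, Lemmas 1 and 3(i) give $\mathbb P(a_{s+1}>y\ell)\le M^{1-y/2}\le2^{1-y/2}$ for $y\ge e$. Thus $\mathbb Ea_{s+1}^2\le C\ell^2$ for an absolute constant $C$. By the Paley–Zygmund inequality, $\mathbb P(a_{s+1}>\ell/48)$ is at least a positive absolute constant. Now apply (A.2).

(ii) Let $h=\lfloor N^{1/(1+\tau)}\rfloor+1\le N$. The first $h$ subsamples have at most $h$ distinct leaders, whose labels all agree with probability at least $M^{1-h}$. On that event, $a_{s+1}\ge h/N>N^{-\tau/(1+\tau)}$. Apply (A.2).

(iii) The observation with the largest response leads one half of every split, so $a_{s+1}\ge1/2$. Finally, $1/2>(2B)^{-\tau/(1+\tau)}$ when $B^\tau>2$, and (A.2) completes the proof. $\square$

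### A.2. Proof of Theorem 3

Suppose that all $N$ subsamples have $\mathcal R_s=\mathcal S$ and that their runners-up are distinct. Then $T_s=N^{-\tau}$, which is the smallest value any $T_k$ can take. For $k<s$, Lemma 2 with $u=0$ gives $T_k\ge s^{-\tau}>N^{-\tau}$. Hence $\hat{\mathcal S}=\mathcal S$. By the union bound, it suffices to show that any two of the subsamples, $I$ and $I'$, satisfy
$$\mathbb P\big(J(I)=J(I')\ne0\big)\le\varphi_\rho^{\,\alpha}.\tag{A.3}$$

For a variable $j\notin\mathcal S$, let $F_j(\mathbf Z_1,\dots,\mathbf Z_m)$ be the conditional probability that the runner-up on these observations is $j$. The $F_j$ are symmetric and nonnegative, with sum at most one. Take their Hoeffding decompositions
$$F_j=\sum_{U\subset\{1,\dots,m\}}f_{j,|U|}(\{\mathbf Z_i\}_{i\in U}).$$
Here $f_{j,k}$ is symmetric and, for $k\ge1$, integrates to zero in each argument. Terms indexed by different sets of observations are orthogonal. Put $W_k=\binom mk\sum_j\mathbb Ef_{j,k}^2$. Then
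$$\sum_kW_k=\sum_j\mathbb EF_j^2\le1.$$

Conditioning on the revealed observations retains exactly the terms with $U\subset D$, and $\mathbb P(U\subset D)=\rho^{|U|}$. Consequently,
$$\sum_kW_k\rho^k=\mathbb E\sum_j\big\{\mathbb E(F_j\mid D,\{\mathbf Z_i\}_{i\in D})\big\}^2\le\varphi_\rho .$$
The last step bounds one factor of each square by its maximum over $j$.

Ties are broken independently on $I$ and $I'$, so orthogonality also gives
$$\mathbb P\big(J(I)=J(I')\ne0\big)=\sum_kW_k\,\mathbb E\binom{|I\cap I'|}{k}\Big/\binom mk .$$
If $I$ and $I'$ come from different splits, the coefficient of $W_k$ is $\binom mk/\binom nk\le(m/n)^k$. If they come from the same split, it is $\mathbf 1\{k=0\}$. Since $m/n\le\rho^\alpha$ and $0<\alpha\le1$, Hölder's inequality bounds the probability by
$$\sum_kW_k\rho^{\alpha k}\le\Big(\sum_kW_k\rho^k\Big)^\alpha\Big(\sum_kW_k\Big)^{1-\alpha}\le\varphi_\rho^{\,\alpha}.$$
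This proves (A.3). $\square$

### A.3. Auxiliary lemma and proof of Theorem 4

Throughout this section, $n$ is large and $\nu\in\{m,n\}$, so that $\frac13\log p\le\nu\lambda^2\le\log p$.

#### A.3.1. Auxiliary bounds

Assumption (B2) gives $\sum_{k\ge1}\mathbb E|\psi_j|^k/(k!K^k)\le1$. Hence $\mathbb E\psi_j^2\le2K^2$, and $\mathbb Ee^{u\psi_j}\le1+K^2u^2$ for $|u|\le1/K$.

Fix $x>0$ and $\rho\in(0,1]$. Let $\chi_1,\dots,\chi_\nu$ be independent indicators, independent of the data, with means at most $\rho$. Then $\mathbb E\exp\{u\chi_i\psi_j(\mathbf Z_i)\}\le\exp(\rho K^2u^2)$ for $|u|\le1/K$. Markov's inequality with $u=\pm x\lambda/(2\rho K^2)$, which tends to zero, yields
$$\mathbb P\Big(\Big|\frac1\nu\sum_{i=1}^\nu\chi_i\psi_j(\mathbf Z_i)\Big|\ge x\lambda\Big)\le2p^{-x^2/(12\rho K^2)}.\tag{A.4}$$
The case $\rho=1$ includes deterministic indicators.

**Lemma 4.** *Assume* (B1) *and* (B2)*, and let $V_\nu=\max_{j\notin\mathcal S}|\mu_j+\bar\psi_{j,\nu}|$. For each $x>0$ there is $c>0$ such that $\mathbb P(|V_\nu-\Gamma_\nu|\ge x\lambda)\le p^{-c}$ for all large $n$.*

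*Proof.* List each coordinate outside $\mathcal S$ with both signs, and keep the notation $\mu$, $\psi$ and $G$ for the resulting vectors. Then $V_\nu$ is a maximum of $d\le2p$ coordinates, without absolute values. For $|\beta|\le1$, put $\Phi(y)=(\sum_{j\le d}e^{y_j})^\beta$. We claim that, for all sufficiently small $h>0$,
$$\mathbb E\Phi\{y+h\psi(\mathbf Z)\}\le e^{Ch^3}\,\mathbb E\Phi(y+hG)\qquad\text{for all }y\in\mathbb R^d,\tag{A.5}$$
where $C$ and the range of $h$ depend only on $K$.

Let $\zeta$ be either $\psi(\mathbf Z)$ or $G$. In both cases its coordinates are sub-exponential, with a constant depending only on $K$. With $w_j=e^{y_j}/\sum_le^{y_l}$, we have
$$\Phi(y+u\zeta)=\Phi(y)Q(u)^\beta,\qquad Q(u)=\sum_jw_je^{u\zeta_j}.$$
Jensen's inequality for the weights $w_j$ shows that, for small $u\ge0$ and $k\le3$,
$$\mathbb E|Q^{(k)}(u)|^8\le\max_j\mathbb E\big(|\zeta_j|^{8k}e^{8u|\zeta_j|}\big)\le C,\qquad\mathbb EQ(u)^{-8}\le\max_j\mathbb Ee^{8u|\zeta_j|}\le C.$$
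The third derivative of $Q^\beta$ is a combination, with bounded coefficients, of $Q^{\beta-3}(Q')^3$, $Q^{\beta-2}Q'Q''$ and $Q^{\beta-1}Q'''$. Its absolute mean is therefore bounded, by Hölder's inequality. Taylor's theorem and $\mathbb E\zeta=0$ give
$$\mathbb EQ(h)^\beta=1+\frac{h^2}2\Big\{\beta(\beta-1)\mathbb E\Big(\sum_jw_j\zeta_j\Big)^2+\beta\sum_jw_j\mathbb E\zeta_j^2\Big\}+O(h^3).$$
The expression in braces is bounded and is the same for the two choices of $\zeta$. This proves (A.5).

Now apply (A.5) $\nu$ times, replacing the summands of $h\nu\mu+h\sum_i\psi(\mathbf Z_i)$ one by one with independent copies of $G$. Let $V^G=\max_j(\mu_j+G_j/\sqrt\nu)$, whose mean is $\Gamma_\nu$. Since $0\le\log\sum_je^{y_j}-\max_jy_j\le\log d$, we obtain
$$\mathbb Ee^{\beta h\nu(V_\nu-\Gamma_\nu)}\le d^{|\beta|}e^{C\nu h^3}\,\mathbb Ee^{\beta h\nu(V^G-\Gamma_\nu)}\le d^{|\beta|}\exp(C\nu h^3+\beta^2h^2\nu K^2).$$
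The last step is Gaussian concentration: an $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{u(f-\mathbb Ef)}\le e^{u^2L^2/2}$ (Boucheron, Lugosi and Massart (2013, Thm. 5.5)). Here $L^2\le2K^2/\nu$.

Take $h=9\lambda/x$, which tends to zero. Then $h\nu x\lambda\ge3\log p$, $\log d\le2\log p$ and $\nu h^3=o(\log p)$. By Markov's inequality,
$$\mathbb P\{\mathrm{sign}(\beta)(V_\nu-\Gamma_\nu)\ge x\lambda\}\le p^{-|\beta|+81\beta^2K^2/x^2+o(1)}.$$
Choose $|\beta|$ small and fixed, and use both signs. $\square$

#### A.3.2. Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* We first show that $\varphi_\rho\le p^{-c}$ for a small fixed $\rho$. Let $g\notin\mathcal S$ attain the maximum in Definition 1. It is a function of $D$ and the revealed data, and $\varphi_\rho=\mathbb P(J=g)$, where $J=J(\{1,\dots,m\})$.

The map $u\mapsto\mathbb E\max_{j\notin\mathcal S}|\mu_j+uG_j|$ is even and convex, so $\Gamma_m\ge\Gamma_n$. If $J=g$, then $g$ has the largest score outside $\mathcal S$. By (B2), (B3) and Lemma 4 with $x=c_0/4$, outside an event of probability at most $p^{-c}$ this implies
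$$|\mu_g+\bar\psi_{g,m}|\ge V_m-2\xi_n\lambda\ge\Gamma_m-c_0\lambda/2\ge\mu^*+c_0\lambda/2 .$$
Then $|\bar\psi_{g,m}|\ge c_0\lambda/2$, so at least one of the following holds:
$$\max_{j\le p}\Big|\frac1m\sum_{i\in D}\psi_j(\mathbf Z_i)\Big|\ge\frac{c_0\lambda}4,\qquad\Big|\frac1m\sum_{i\le m,\ i\notin D}\psi_g(\mathbf Z_i)\Big|\ge\frac{c_0\lambda}4 .$$

By (A.4), the first event has probability at most $2p^{1-c_0^2/(192\rho K^2)}$. This is at most $2/p$ for $\rho=\min\{e^{-1},c_0^2/(384K^2)\}$. For the second event, condition on $D$ and the revealed data. This fixes $g$ and leaves the law of the other observations unchanged. Bound (A.4) with deterministic indicators then gives probability at most $2p^{-c_0^2/(192K^2)}$. Hence $\varphi_\rho\le p^{-c}$.

(i) Suppose that the expansion in (B2) holds, that $V_m<\Gamma_m+\kappa\lambda/4$, and that $|\bar\psi_{j,m}|<\kappa\lambda/4$ for all $j\in\mathcal S$. Then every score in $\mathcal S$ exceeds every other score. Lemma 4 and (A.4) give $\delta\le(s+1)p^{-c}\le Np^{-c}$. Since $\rho\le e^{-1}$, we also have $\alpha\ge(1-m/n)/\log(1/\rho)$. The claim follows from Theorem 3.

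(ii) and (iii) Suppose that $|\mu_j|\le\Gamma_\nu-\kappa\lambda$ for some $j\in\mathcal S$. With probability at least $1-p^{-c}$, the expansion in (B2) holds, $V_\nu>\Gamma_\nu-\kappa\lambda/4$ and $|\bar\psi_{j,\nu}|<\kappa\lambda/4$. An unimportant variable then precedes $j$, so $\pi_{\nu,n}(\mathcal S)\le p^{-c}$. Taking $\nu=n$ proves (iii). Taking $\nu=m$ proves (ii), because $\hat{\mathcal S}=\mathcal S$ requires $\mathcal R_s=\mathcal S$ on at least one subsample. $\square$

*Proof of Corollary 2.* We have $\mathbb E\max_j|G_j|\le2K\sqrt{\log(2p)}$. As $m/n\to1$,
$$\Gamma_m-\Gamma_n\le(m^{-1/2}-n^{-1/2})\,\mathbb E\max_j|G_j|=o(\lambda).$$
Apply Theorem 4(i) with $\kappa/2$ in place of $\kappa$. $\square$

### A.4. Proof of Proposition 1

The variables $\psi_j=\varepsilon_jY$ are independent and standard normal. Thus (B2) holds with no remainder, and (B3) follows from Sudakov's inequality. For large $n$, we have $r=1$.

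Condition on the subsamples $I_1,\dots,I_B$. For $j\ge2$, put $U_{jb}=m^{-1/2}\sum_{i\in I_b}\psi_j(\mathbf Z_i)$. The Gaussian vectors $(U_{jb})_{b\le B}$ are independent and identically distributed over $j$.

Choose $u$ so that $\mathbb P(|U_{j1}|>u)=1/p$. Then $u\to\infty$ and $u^2\le2\log p$. The correlation between $U_{jb}$ and $U_{j1}$ is
$$\gamma_b=|I_b\cap I_1|/m\ge1-(n-m)/m\ge1-C/u^2 .$$
The residuals $U_{jb}-\gamma_bU_{j1}$, $b\le B$, are jointly independent of $U_{j1}$ and have variances $O(u^{-2})$. With probability at least $1/2$, they are all at most $C'/u$ in absolute value, for a constant $C'$.

On that event, $U_{j1}\ge u+A/u$ implies $\min_bU_{jb}>u$, provided that the constant $A$ is large enough. The normal tail expansion gives $\mathbb P(U_{j1}\ge u+A/u)\sim e^{-A}/(2p)$. Therefore $\mathbb P(\min_bU_{jb}>u)\ge c/p$.

It follows that, with probability at least
$$(p-1)\,\frac cp\,(1-B/p)^{p-2},$$
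one index $j\ge2$ has $U_{jb}>u$ for every $b$, while all other indices $k\ge2$ have $\max_b|U_{kb}|\le u$. This lower bound stays away from zero, uniformly in the subsamples.

Finally, since $\log p=o(n)$, variable $1$ is ranked first on every subsample with probability tending to one. When both events occur, $a_1=a_2=1$ and $T_0=T_1$, so $\hat s\ne1$. $\square$
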